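# The Possible Rates of Kernel Regression with a Vector of Bandwidths

Claude

*Autonomous unpublished manuscript*

SUMMARY

Plug-in formulae for a vector of bandwidths break down when the leading bias terms can cancel. We ask which rates the best bandwidths then give. The regression function is assumed to be real analytic, the product kernel to be symmetric with compact support, and the bandwidths to lie below a fixed cap which excludes boundary effects. For the bivariate Epanechnikov estimator the minimal mean integrated squared error has exactly four possible orders: $n^{-2/3}$, $n^{-4/5}$, $n^{-8/9}$ and $n^{-1}$. With normal errors, the iterative plug-in rule of Herrmann and co-workers misses the best order by a power of $n$ on typical harmonic surfaces. For the white noise model in any dimension $d$, a given kernel admits only finitely many rates, once the cap is small enough for the function at hand. For the Epanechnikov kernel their number grows at least exponentially in $d$, every rational exponent between 0 and 1 occurs in some dimension, and the exponent is NP-hard to approximate.

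*Keywords*: BANDWIDTH SELECTION; BIAS CANCELLATION; HARMONIC FUNCTION; KERNEL ESTIMATOR; RATE OF CONVERGENCE

## 1. INTRODUCTION

A kernel estimator of a regression function of several variables usually has one bandwidth for each variable. The choice of these bandwidths is commonly guided by the asymptotic mean integrated squared error (AMISE), which retains only the leading term of the bias. Herrmann *et al.* (1995) minimized it explicitly in two dimensions and built an iterative plug-in selector on the result. See Ruppert and Wand (1994) and Yang and Tschernig (1999) for the corresponding local linear theory.

With several bandwidths the leading term can vanish although the function is not linear. Herrmann *et al.* (1995) met one such case in their simulations, a tunnel function which does not depend on one of the variables. Irrelevant variables are now well understood: cross-validation smooths them out and attains the rate for the remaining dimension (Hall *et al.*, 2007). However, the contributions of relevant variables can also cancel each other. Terrell and Scott (1992) exploited this at individual saddle points of a density, and for a harmonic regression function it happens at all points at once (see for example Tanaka (2026)). The risk then depends on terms which the AMISE discards.

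The closest work that we know on cancellation to all orders concerns functions which equal their mean over every dilate of a fixed measure (Friedman and Littman, 1962; Garsia and Rodemich, 1966; Iwasaki, 2011). We borrow from it the translation of averaging identities into polynomial equations for differential operators. In our problem the identity is approximate, the shape of the window is free, and the order of the error has to be found.

In this paper we study how far any choice of bandwidths can improve on the usual rate. Section 2 describes the model. Section 3 gives the complete list of rates for the bivariate Epanechnikov estimator and compares two selectors with it. Section 4 shows that, for small caps, the list is finite in every dimension but becomes very long. Proofs are given in the appendices.

## 2. KERNEL REGRESSION WITH SEVERAL BANDWIDTHS

Throughout, the regression function $r$ is real analytic on $\mathbf R^d$ and is observed on a compact set $A$. The kernel $K$ is bounded and symmetric, vanishes outside $[-1,1]$ and has integral 1. Its moments are $\mu_k$, and $K_b(t)=\prod_j b_j^{-1}K(t_j/b_j)$. A zero bandwidth means no smoothing in that variable.

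Let $\omega$ be a bounded probability density vanishing outside a compact set $B$. Write $\langle g,h\rangle=\int\omega gh$ and $\|g\|^2=\langle g,g\rangle$. The bandwidths are at most $\delta$, where the cap $\delta>0$ satisfies $B+[-\delta,\delta]^d\subset A$, so boundary kernels are never needed. Put

$$\beta(b)=\|K_b*r-r\|,\qquad M_n=\inf_{b\in(0,\delta]^d}\{\beta(b)^2+(nb_1\cdots b_d)^{-1}\}. \tag{2.1}$$

We say that $r$ has *exponent* $\rho$ if $M_n\asymp n^{-\rho}$. Here $\asymp$ means that the ratio lies between positive constants. These constants, and those written $c$ and $C$, may depend on $r$.

In the white noise model with noise level $\sigma n^{-1/2}$, the mean integrated squared error (MISE) of the kernel estimator is $\beta^2+\sigma^2(\int K^2)^d/(nb_1\cdots b_d)$. Its infimum therefore has the order of $M_n$.

The same is true in the bivariate fixed design model of Herrmann *et al.* (1995). There $Y_i=r(t_i,u_i)+\epsilon_i$, with independent errors of mean 0 and variance $\sigma^2>0$. The point $(t_i,u_i)$ lies in the cell $A_i$ of a partition of $A$, whose cells have areas $\asymp n^{-1}$ and diameters $O(n^{-1/2})$. The estimator is $\hat r_b=K_b*Y$, where $Y=\sum Y_i1_{A_i}$, and we let $b$ range over $[n^{-1/2},\delta]^2$. At each point of $B$ the weights add up to 1, at most $Cnb_tb_u$ of them are non-zero, and their sum of squares is at most $Cn^{-1}\int K_b^2$. Hence the variance is $\asymp(nb_tb_u)^{-1}$. Since $EY-r=O(n^{-1/2})$,

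$$\mathrm{MISE}(b)\asymp\beta(b)^2+(nb_tb_u)^{-1}. \tag{2.2}$$

The lower limit on the bandwidths is immaterial because $M_n=O(n^{-2/3})$.

We shall often use the following observation. Suppose that $b_1\cdots b_d\le C\beta^\theta$ on a set of bandwidths, and that both sides have the same order along a curve in this set on which $\beta\to0$. Then the infimum in (2.1), restricted to this set, has exponent

$$\rho=2/(2+\theta). \tag{2.3}$$

Let $x_j=b_j^2$, $X_j=\partial^2/\partial t_j^2$ and

$$\phi(z)=\int K(w)\cosh(w\sqrt z)\,dw=\sum_{k\ge0}a_kz^k,\qquad a_k=\mu_{2k}/(2k)!.$$

By Taylor expansion and Cauchy's estimates,

$$K_b*r=\phi(x_1X_1)\cdots\phi(x_dX_d)\,r \tag{2.4}$$

for small $x$, the power series converging absolutely and uniformly on $B$.

For $\mu_2\ne0$ the AMISE replaces $\beta$ by $\|a_1\sum x_jX_jr\|$, and it can predict only $d+1$ different rates. To see this, consider the cone of $x\ge0$ on which this norm vanishes, and suppose that exactly $d'$ co-ordinates are identically 0 on the cone. On $x\ge0$ the norm is at least a constant times the distance to the cone (Hoffman, 1952), so it bounds these $d'$ co-ordinates. The bound is attained by adding a common small number to them, starting from a relative interior point of the cone. Thus the predicted exponent is $4/(4+d')$.

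## 3. THE BIVARIATE ESTIMATOR

In this section $d=2$ and $K(w)=\frac34(1-w^2)$ for $|w|\le1$. Let $I_{tt}=\|r_{tt}\|^2$, $I_{uu}=\|r_{uu}\|^2$ and $\Delta=(I_{tt}I_{uu})^{1/2}+\langle r_{tt},r_{uu}\rangle$. Formula (2.1) of Herrmann *et al.* (1995) has the form

$$b_t^6=\frac{c_0(I_{uu}/I_{tt})^{3/4}}{n\Delta},\qquad b_u=(I_{tt}/I_{uu})^{1/4}b_t, \tag{3.1}$$

where $c_0>0$ depends on $\sigma^2$, $K$, $\omega$ and the design. It requires $\Delta>0$ and gives the rate $n^{-2/3}$.

**Theorem 1.** *For every cap $\delta$, each $r$ has one of the exponents $\frac23$, $\frac45$, $\frac89$ and $1$, and all four occur. The exponent is 1 if and only if $\beta$ has a zero in $(0,\delta]^2$. Otherwise it is the largest of the following values, taken over the zeros of $\beta$ in $[0,\delta]^2$.*

(a) *The origin gives $\frac23$ if $\Delta>0$ and $\frac45$ if $\Delta=0$.*

(b) *A zero $(0,b_*)$ with $b_*>0$ gives $\frac89$ if $\partial(K_b*r)/\partial b_u$ at this point is a non-zero multiple of $r_{tt}$, the multiple being required to be positive when $b_*=\delta$. Otherwise it gives $\frac45$. The same holds with $t$ and $u$ interchanged.*

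The exponent $\frac89$ arises because $\phi$ takes the value 1 at non-real points. Let $z=v^2\neq0$ be such a point, let $0<b_*<\delta$, and put

$$r(t,u)=\operatorname{Re}\exp(\mu t+vu/b_*),\qquad \mu^2=\varepsilon z\phi'(z), \tag{3.2}$$

with a small $\varepsilon>0$. Smoothing in $u$ with bandwidth $b_*$ leaves this surface unchanged, and a small change in $b_u$ cancels the leading bias from smoothing in $t$. The main step in Appendix A is to show that the next term cannot be cancelled as well. Table 1 gives examples.

TABLE 1
*Surfaces with each of the four exponents*

| Exponent | Surface | Bandwidths attaining the rate |
|---|---|---|
| 2/3 | $t^2+u^2$ | $b_t=b_u\asymp n^{-1/6}$ |
| 4/5 | $t^2$ | $b_t\asymp n^{-1/5}$, $b_u=\delta$ |
| 4/5 | $t^4-6t^2u^2+u^4$ | $b_t=b_u\asymp n^{-1/10}$ |
| 8/9 | equation (3.2) | $b_t\asymp n^{-1/9}$, $b_u=b_*\exp(-\varepsilon b_t^2/20)$ |
| 1 | $t^2-u^2$ | $b_t=b_u=\delta$ |

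We next consider data-driven bandwidths, judged by $\mathrm{ISE}(b)=\|\hat r_b-r\|^2$. The unbiased risk selector (Rice, 1984), in integral form, minimizes

$$\mathrm{UR}(b)=\|\hat r_b-Y\|^2+2\hat\sigma^2\sum_i\langle K_b*1_{A_i},1_{A_i}\rangle .$$

The iterative plug-in rule starts from $b_t=b_u\asymp n^{-1/2}$. In each step it estimates $r_{tt}$ with pilot bandwidths $n^{1/12}(c_1b_t,c_2b_u)$ and $r_{uu}$ with pilot bandwidths $n^{1/12}(c_2b_t,c_1b_u)$. The kernel is $L_2(w)=\frac{105}{16}(-5w^4+6w^2-1)$, $|w|\le1$, in the differentiated variable and $K$ in the other. These estimates and a consistent estimate of $c_0$ are inserted in (3.1). Herrmann *et al.* (1995) used $c_1=1.5$, $c_2=0.25$ and nine iterations.

**Theorem 2.** *Consider the fixed design model with normal errors.*

(a) *If $r$ has exponent less than 1, then $\inf\mathrm{ISE}/\inf\mathrm{MISE}\to1$ in probability. If also $\hat\sigma^2=\sigma^2+O_p(n^{-1/2})$, the unbiased risk selector $\hat b$ satisfies $\mathrm{ISE}(\hat b)/\inf\mathrm{ISE}\to1$ in probability.*

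(b) *Suppose that $r_{uu}=-\kappa r_{tt}$ with $\kappa>0$, that $r_{tt}$ and $r_{tttt}$ are linearly independent, and that $c_1^2/18\ne c_2^2/10$. After a fixed number $i\ge1$ of iterations, the plug-in rule has $\mathrm{ISE}\asymp n^{-1+2\xi_i}$ with probability tending to 1, where*

$$\xi_i=\frac{6-i}{12}\quad(i\le4),\qquad \xi_i=\frac2{15}+\frac1{30}\Bigl(-\frac23\Bigr)^{i-4}\quad(i\ge4).$$

Part (a) follows by familiar methods (Li, 1986; Marron and Härdle, 1986). It shows that the first three rates of theorem 1 are lower bounds for every selector and can be attained. The surfaces in part (b) have exponent at least $\frac45$, but the exponent of the plug-in rule oscillates and tends to $\frac{11}{15}$. Its best value is $\frac79$, after five iterations, and nine iterations give $\frac{541}{729}$.

## 4. HIGHER DIMENSIONS AND EXAMPLES

**Theorem 3.** *For each $d$ and $K$ there is a finite set of rational numbers with the following property. Every $r$ has an exponent $\rho(r)$ in this set, the same for all sufficiently small caps. Moreover, there is an integer $m$, depending only on $d$ and $K$, such that $\rho(r)$ is determined by the linear relations between the functions $X_1^{k_1}\cdots X_d^{k_d}r$, $0\le k_j\le m$.*

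How small the cap must be depends on $r$. We write $\mathcal E_d$ for the set of values taken by $\rho(r)$. For the Epanechnikov kernel, Appendix A gives $\mathcal E_2=\{\frac23,\frac45,1\}$.

Rationality is a general consequence of analyticity, but finiteness is not. For instance, a bias of order $|x_1-x_2|+x_1^N$ would give the exponent $2N/(2N+1)$ for every $N$. The proof in Appendix C shows that, although $r$ ranges over an infinite dimensional space, its bias is always comparable with a member of one compact finite dimensional family. It gives no explicit upper bound for the size of $\mathcal E_d$. The next result gives a lower bound.

**Theorem 4.** *Suppose that $\mu_2\ne0$ and $\mu_4\ne3\mu_2^2$, as holds for the Epanechnikov kernel.*

(a) *For all integers $N\ge2$ and $l\ge4\log_2N$ there is a harmonic polynomial of degree at most 5 in $3l$ variables with*
$$\rho(r)=2N/(2N+l).$$
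*Consequently $\bigcup_d\mathcal E_d=\mathbf Q\cap(0,1]$, and $\mathcal E_d$ has at least $\lfloor2^{\lfloor d/3\rfloor/4}\rfloor$ elements.*

(b) *Let $K$ be the Epanechnikov kernel and fix $0<\varepsilon<1$. Given a polynomial of degree at most 5 with rational coefficients, in any number of variables, it is NP-hard to distinguish $\rho(r)=1$ from $\rho(r)<\varepsilon$.*

The AMISE predicts the rate $n^{-1}$ for every harmonic function, so in part (a) it can be wrong by almost a factor $n$. By theorem 3, finitely many integrals of products of derivatives always determine the correct exponent. By theorem 4(b), no rule can extract it in polynomial time for all polynomials of degree 5 unless P = NP.

The AMISE can err in either direction. In three dimensions it predicts the exponent $\frac45$ for both of

$$r_\pm=t_1^4-6t_1^2t_2^2+t_2^4\pm t_3^2 .$$

With the Epanechnikov kernel the true values are $\rho(r_+)=1$ and $\rho(r_-)=\frac23$ (Appendix D).

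## APPENDIX A

We prove theorem 1. Here $a_1=1/10$ and $a_2=1/280$. With $z=v^2$ we have $\phi(z)=3(v\cosh v-\sinh v)/v^3$. Put $\chi(z)=z\phi'(z)$. Direct calculation gives

$$3\phi+2\chi=\frac{3\sinh v}{v},\qquad 3\phi+2\chi+z\phi=3\cosh v,\qquad z\chi'=\frac{z\phi}4-\frac{3\chi}2. \tag{A.1}$$

The function $\phi-1$ is entire of order $\frac12$, so it has infinitely many zeros.

**Lemma 1.** *If $z\ne0$ and $\phi(z)=1$, then $\chi=\chi(z)\ne0$, and neither $z/\chi$ nor $z/\chi-36\chi/7$ is real.*

*Proof.* By symmetry we may take $v=\alpha+i\gamma$ with $\alpha,\gamma\ge0$. The integral defining $\phi$ exceeds 1 if $\gamma=0$ and is less than 1 if $\alpha=0$. It has positive imaginary part if $\alpha>0$ and $0<\gamma\le\pi$. Thus $\alpha>0$ and $\gamma>\pi$.

The equation $\phi(z)=1$ reads $(v-1)e^v+(v+1)e^{-v}=2v^3/3$. Taking moduli gives $\cosh\alpha\ge\pi^3/\{3(\pi+1)\}>2.49$, so $\alpha>1.5$. Hence

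$$e^v(1+w)=\tfrac23v^2(1-1/v)^{-1},\qquad |w|\le(1+2/\pi)e^{-3}<0.09 .$$

Suppose that $\gamma\le5$. Then the left-hand side has an argument in $(3.04,5.1)$. Since $0<\arg v<1.3$ and $|\arg(1-1/v)|<0.34$, the right-hand side has an argument in $(-0.34,2.94)$. These intervals are disjoint modulo $2\pi$, so $\gamma>5$.

Put $p=2\chi$. From (A.1), $3e^{-v}=v^2-(v-1)(3+p)$, which means that

$$p=v-2+\zeta,\qquad \zeta=(1-3e^{-v})/(v-1),\qquad|\zeta|<0.34 .$$

In particular $\operatorname{Im}p>4.66$. Furthermore,

$$z/\chi=2(p+2-\zeta)^2/p=2v+4-2\zeta+8/p+\zeta',\qquad \zeta'=(2\zeta^2-8\zeta)/p,$$

where $|\zeta'|<0.64$ and $-1.72<\operatorname{Im}(8/p)<0$. Therefore

$$\operatorname{Im}(z/\chi)>10-0.68-1.72-0.64>0,$$

$$\operatorname{Im}(z/\chi-18p/7)<-\tfrac47\times5+\tfrac{32}7\times0.34+0.64<0.\qquad\square$$

Write $x=b_t^2$, $y=b_u^2$, $X=\partial_t^2$ and $U=\partial_u^2$. A zero of $\beta$ with $x,y>0$ gives $M_n\asymp n^{-1}$. Otherwise, by compactness, it suffices to find the exponent on a small neighbourhood of each zero. We use the following elementary fact twice. If $f_1$ and $f_2$ are linearly independent, then near $p=q=0$

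$$\|pf_1+q^2f_2+O(p^2+|pq|+|q|^3)\|\asymp|p|+q^2. \tag{A.2}$$

*The origin.* If $\Delta>0$, then $xXr+yUr\ne0$ on the closed quadrant without the origin. Thus $\beta\asymp x+y$, and (2.3) applies with $\theta=1$. If $Xr=Ur=0$, then $\beta$ vanishes identically. If only $Ur$ vanishes, then $\beta\asymp x$ and $\theta=\frac12$, and similarly if only $Xr$ vanishes.

In the remaining case $Ur=-\kappa Xr\ne0$ with $\kappa>0$. If $X^2r$ is a multiple of $Xr$, then (2.4) shows that the bias is $g(x,y)Xr$, where $g$ is analytic with linear part $a_1(x-\kappa y)$. The implicit function theorem then gives zeros with $x,y>0$ arbitrarily near the origin. Otherwise apply (A.2) with $p=x-\kappa y$, $q=x$, $f_1=a_1Xr$ and $f_2=(2a_2-a_1^2)X^2r=-X^2r/350$. This gives

$$\beta\asymp|x-\kappa y|+x^2, \tag{A.3}$$

and again $\theta=\frac12$.

*A zero $(0,b_*)$.* We may assume that $Xr\ne0$, since otherwise $\beta$ does not depend on $x$. Let $Z=b_*^2U$, and let $T$ and $S$ be the convolution operators in $u$ with symbols $\phi(Z)$ and $\chi(Z)$. They are given by compactly supported distributions, so they commute with each other and with differentiation, and identities between the symbols carry over to the operators. By analyticity $Tr=r$ on $\mathbf R^2$. Hence (A.1) and $\cosh^2v-\sinh^2v=1$ give

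$$\{(3+2S+Z)^2-Z(3+2S)^2-9\}r=0. \tag{A.4}$$

Put $y=b_*^2e^\eta$. By the last identity in (A.1), the bias is

$$\{a_1xX+\eta S+a_2x^2X^2+a_1x\eta XS+\eta^2(Z/8-3S/4)\}r+O(x^3+|\eta|^3).$$

If $Xr$ and $Sr$ are independent, then $\beta\asymp x+|\eta|$ and $\theta=\frac12$. If $Sr=0$, then (A.4) becomes $Z(Z-3)r=0$. Since $Tr=r$ and $\phi(3)>1$, it follows that $Zr=0$, so $\beta\asymp x$ and $\theta=\frac12$.

It remains to treat $Sr=\tau a_1Xr$ with $\tau\ne0$. The bias then has the form in (A.2) with $p=x+\tau\eta$, $q=\eta$, $f_1=a_1Xr$ and

$$f_2=\{(a_2/a_1^2-1)S^2+Z/8-3S/4\}r=\tfrac18(Z-36S^2/7-6S)r .$$

Suppose that $f_1$ and $f_2$ were dependent. Then $Zr=(36S^2/7+\lambda S)r$ for a real $\lambda$. Substitution in (A.4) shows that $r$ is annihilated by a quartic polynomial in $S$ with leading coefficient $(36/7)(36/7-4)\ne0$. The space $\mathbf C[S]r$ is therefore finite dimensional, and on it $T=1$ and $Z=36S^2/7+\lambda S$.

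If $Z$ were nilpotent on this space, then $0=T-1=Z(a_1+a_2Z+\cdots)$ would force $Z=0$ there, and so $Sr=0$. Hence $Z$ has an eigenfunction in the space with eigenvalue $z=v^2\ne0$. As a function of $u$ it is a combination of $\exp(\pm vu/b_*)$, so $T$ and $S$ multiply it by $\phi(z)$ and $\chi(z)$. Thus $\phi(z)=1$ and $z=36\chi^2/7+\lambda\chi$, contrary to lemma 1.

We conclude that $\beta\asymp|x+\tau\eta|+\eta^2$. This gives $\theta=\frac14$ if the half-line $x=-\tau\eta>0$ is admissible. It is inadmissible only if $b_*=\delta$ and $\tau<0$, and then $\beta\asymp x+|\eta|$ and $\theta=\frac12$. This completes the classification.

*The examples.* The polynomial entries of Table 1 are immediate. For (3.2) we have $Tr=r$ and $Xr=\varepsilon Sr\ne0$, so we need only exclude zeros with $x,y>0$. The zeros of $\beta$ are the solutions of

$$\phi\{\varepsilon x\chi(z)\}\,\phi(zy/b_*^2)=1 .$$

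First take $\varepsilon=1$. Then $Xr\ne0$ and $Ur\ne0$, and $\Delta>0$ because $z/\chi$ is not real. The estimates above therefore show that each zero with $x=0$ is isolated in the closed quadrant. By compactness there is an $x_0>0$ such that no zero has $0<x\le x_0$ and $0\le y\le\delta^2$. Any $\varepsilon\le x_0/\delta^2$ now gives the exponent $\frac89$.

## APPENDIX B

We prove theorem 2. Put $\ell_n=n^{-1/2}\log n$ and $\epsilon=\sum\epsilon_i1_{A_i}$. Consider a family of kernels $N$ supported in $[-\delta,\delta]^2$ with bounded $L^1$-norms. Suppose that it is indexed by a bounded set of fixed dimension and is Lipschitz in $L^1$ with constant at most a power of $n$. Then, for $g=0$ or $g=r$ and uniformly in the family,

$$\|N*Y-g\|=\{\|N*r-g\|^2+E\|N*\epsilon\|^2\}^{1/2}+O_p(\ell_n). \tag{B.1}$$

Indeed, by Young's inequality the left-hand side is a Lipschitz function of the error vector with constant $Cn^{-1/2}$. By Gaussian concentration it is within $O_p(\ell_n)$ of its root mean square, simultaneously on any net of polynomial size. A sufficiently fine net controls the whole family because $\max|Y_i|=O_p(n)$. Replacing $EY$ by $r$ costs $O(n^{-1/2})$.

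*Part (a).* Equation (B.1) gives $\mathrm{ISE}^{1/2}=\mathrm{MISE}^{1/2}+O_p(\ell_n)$ uniformly in $b$. This proves the first assertion, since $\ell_n^2=o(M_n)$.

Let $G$ be the matrix with entries $\langle K_b*1_{A_i},1_{A_j}\rangle$. Then $\mathrm{UR}-\mathrm{ISE}-\|Y-r\|^2$ is $-2$ times

$$\langle\hat r_b-r,EY-r\rangle+\langle E\hat r_b-r,\epsilon\rangle+\{\langle K_b*\epsilon,\epsilon\rangle-\sigma^2\operatorname{tr}G\}+(\sigma^2-\hat\sigma^2)\operatorname{tr}G .$$

The first term is $O(n^{-1/2}\mathrm{ISE}^{1/2})$. Bessel's inequality gives $\sum_j\langle h,1_{A_j}\rangle^2\le Cn^{-1}\|h\|^2$ for every $h$. Hence the variance of the second term and $\sum G_{ij}^2$ are at most $Cn^{-1}\mathrm{MISE}$, and so $|\operatorname{tr}G|\le C\,\mathrm{MISE}^{1/2}$. The third term is a centred Gaussian quadratic form, with exponential tails on the scale $(\sum G_{ij}^2)^{1/2}$. The same net argument makes the whole expression $O_p(\ell_n\mathrm{MISE}^{1/2})=o_p(\mathrm{MISE})$ uniformly. The second assertion follows.

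*Part (b).* All statements below hold uniformly with probability tending to 1. Suppose that the current bandwidths satisfy $b_t\asymp b_u\asymp n^{-\xi}$ with $\frac19\le\xi\le\frac12$. Put $h=n^{1/12-\xi}$ and $\nu=n^{-1/2}h^{-3}$. Let $\hat r_{tt}$ and $\hat r_{uu}$ be the pilot estimates, and let $m_t$ and $m_u$ be the same smoothers applied to $r$.

For a unit vector $(\tau_1,\tau_2)$ we have $h^2(\tau_1\hat r_{tt}+\tau_2\hat r_{uu})=N*Y$, where $N=h^{-2}N_0(\cdot/h)$. The support and Lipschitz constant of $N_0$ are uniformly bounded, and its second moments in $t$ and $u$ are $2\tau_1$ and $2\tau_2$. Thus $\int N_0^2\asymp1$. Since $hn^{1/2}\to\infty$, it follows that $E\|N*\epsilon\|^2\asymp n^{-1}h^{-2}$, which dominates $\ell_n^2$. By (B.1),

$$\|\tau_1\hat r_{tt}+\tau_2\hat r_{uu}\|\asymp\|\tau_1m_t+\tau_2m_u\|+\nu .$$

Let $p=n^{1/6}b_t^2$ and $q=\kappa n^{1/6}b_u^2$, both of order $h^2$. As $\int w^4L_2(w)\,dw=\frac43$,

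$$m_t=Xr+(c_1^2p/18-c_2^2q/10)X^2r+O(h^4),$$

$$-m_u/\kappa=Xr+(c_2^2p/10-c_1^2q/18)X^2r+O(h^4).$$

The coefficients of $X^2r$ differ by $(c_1^2/18-c_2^2/10)(p+q)$, and $Xr$ and $X^2r$ are independent. Therefore $\|\hat r_{tt}\|\asymp\|\hat r_{uu}\|\asymp1+\nu$ and, for $\tau\asymp1$,

$$\|\hat r_{tt}+\tau\hat r_{uu}\|\asymp|1-\kappa\tau|+h^2+\nu .$$

Put $\hat\tau=\|\hat r_{tt}\|/\|\hat r_{uu}\|\asymp1$. By the triangle inequality,

$$|1-\kappa\hat\tau|\le\|\kappa\hat r_{tt}+\hat r_{uu}\|/\|\hat r_{uu}\|\le C(h^2+\nu).$$

Hence the estimate of $\Delta$ satisfies

$$\hat\Delta=\|\hat r_{tt}+\hat\tau\hat r_{uu}\|^2/(2\hat\tau)\asymp h^4+\nu^2 .$$

By (3.1) the new bandwidths have $b_u^2=\hat\tau b_t^2$ and $b_t^{-6}\asymp n\hat\Delta\asymp nh^4+h^{-6}$. They are thus of order $n^{-\xi'}$, where

$$\xi'=\max(\xi-\tfrac1{12},\ \tfrac29-\tfrac23\xi).$$

Starting from $\xi=\frac12$, this recursion gives the stated $\xi_i$, all of which lie in $[\frac19,\frac5{12}]$. In particular the limits on the bandwidths are never active.

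Finally, by (A.3) and $\xi'>\frac1{10}$, the new pair has $\beta^2\le C(b_t^4\hat\Delta+b_t^8)\le C(nb_t^2)^{-1}$. Equations (2.2) and (B.1) now give $\mathrm{ISE}\asymp n^{-1+2\xi'}$.

## APPENDIX C

We prove theorem 3, using two results from real analytic geometry.

(i) *Curve selection* (Łojasiewicz, 1965). Suppose that the origin is in the closure of a set defined near it by finitely many strict inequalities between real analytic functions. Then there is a real analytic curve $x(s)$ with $x(0)=0$ which lies in the set for all small $s>0$.

(ii) *Uniform asymptotics* (Miller, 1994; van den Dries and Miller, 1996, section 4). Let $G(p,\nu)>0$, defined for $\nu>0$, be globally subanalytic. This means that its graph is definable by a first-order formula from polynomials and analytic functions restricted to compact cubes. Then there is a finite set of rational numbers such that, for each $p$, $G(p,\nu)\sim c(p)\nu^\rho$ as $\nu\to0$, with $c(p)>0$ and $\rho$ in this set.

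For $l\le d$ and integer weights $1\le w_1\le\dots\le w_l$, define polynomials $H_k$ by

$$\prod_{j=1}^l\phi(s^{w_j}X_j)=1+\sum_{k\ge1}H_k(X_1,\dots,X_l)s^k .$$

If $X_j$ is given weight $w_j$, then $H_k$ is homogeneous of weighted degree $k$.

**Lemma 2.** *There are positive integers $q$ and $L$, depending only on $d$ and $K$, such that for all weights the ideal $\mathcal H(w)\subset\mathbf C[X_1,\dots,X_l]$ generated by $H_1,\dots,H_{qw_l}$ contains $X_1^L,\dots,X_l^L$.*

*Proof.* The function $\phi$ is entire of order at most $\frac12$. It is not constant, because $\phi(0)=1$ and $\phi(z)\to0$ as $z\to-\infty$. Hence it has a zero $z_0\ne0$. Let $\Gamma$ be the maximum of $|\phi|$ on $|z|\le2|z_0|$, and choose $q$ with $2^q\ge1+\Gamma^d$.

Suppose that $(c_1,\dots,c_l)\ne0$ is a common zero of the generators. After replacing each $c_j$ by $\tau^{w_j}c_j$ for a suitable complex $\tau$, we may assume that all $|c_j|\le|z_0|$ and that some $c_j=z_0$. The function $g(s)=\prod\phi(s^{w_j}c_j)-1$ vanishes at 0 to an order greater than $qw_l$. It satisfies $g(1)=-1$, and $|g|\le1+\Gamma^d$ on $|s|=2^{1/w_l}$. Schwarz's lemma gives $1<2^{-q}(1+\Gamma^d)$, a contradiction. By the Nullstellensatz, $\mathcal H(w)$ contains a power of each $X_j$.

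We obtain a bound $L_l$ for these powers by induction on $l$. Suppose first that $w_{i+1}\le qw_i$ for all $i<l$, which covers $l=1$. Then each generator is a sum of some of the terms $\prod_j a_{k_j}X_j^{k_j}$ with $\sum k_j\le q^l$. Only finitely many ideals arise in this way, so one power serves for all of them.

Otherwise $w_{i+1}>qw_i$ for some $i$. Then $\mathcal H(w)$ contains $\mathcal H(w_1,\dots,w_i)$, and hence $X_j^{L_i}$ for $j\le i$. Setting $X_1=\dots=X_i=0$ maps $\mathcal H(w)$ onto $\mathcal H(w_{i+1},\dots,w_l)$. So for $j>i$ we have $X_j^{L_{l-i}}\in\mathcal H(w)+(X_1,\dots,X_i)$, and the $(iL_i)$th power of this element lies in $\mathcal H(w)$. $\square$

Put $m=\max(L^d,q^d+1)$. Call the index $j$ *free* if $r,X_jr,\dots,X_j^mr$ are linearly independent.

**Lemma 3.** *If $j$ is free, then $\beta\ge x_j^m$ for all sufficiently small $x$ with positive co-ordinates.*

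*Proof.* By (2.4), $\beta^2$ is analytic in $x$ near 0. If the assertion fails, result (i) gives an analytic curve

$$x_i(s)=y_is^{w_i}\{1+O(s)\},\qquad y_i>0,\quad w_i\ge1,$$

on which $\beta=O(s^{mw_j})$. Relabel the variables so that $w_1\le\dots\le w_d$. Let $F_k$ be the coefficient of $s^k$ in $\prod_i\phi\{x_i(s)X_i\}$. Then $F_kr=0$ for $1\le k<mw_j$.

Let $l\ge j$ be the first index with $l=d$ or $w_{l+1}>qw_l$. Then $qw_l\le q^dw_j<mw_j$. For $1\le k\le qw_l$ the polynomial $F_k$ therefore annihilates $r$ and involves only $X_1,\dots,X_l$. It equals $H_k(y_1X_1,\dots,y_lX_l)$ plus terms of lower weighted degree.

By lemma 2 and the homogeneity of the $H_k$, each $X_i^L$ with $i\le l$ is congruent modulo these $F_k$ to a polynomial of lower weighted degree. By induction on the weighted degree, $\mathbf C[X_1,\dots,X_l]r$ has dimension at most $L^l\le m$. Thus $j$ is not free. $\square$

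We now construct the finite dimensional family. For free $j$ put $P_j=X_j^{m+1}$. For every other $j$ choose a real monic polynomial $P_j$ in $X_j$, of degree $m+1$, which annihilates $r$. Let $E$ be the space of real polynomials of degree at most $m$ in each variable, with the monomials as an orthonormal basis. Define

$$\Psi(x)=\prod_{j=1}^d\Bigl\{\sum_{k\ge0}a_kx_j^k\,(X_j^k\bmod P_j)\Bigr\}-1\in E .$$

This is an entire function of $x$ and the coefficients of the $P_j$. Indeed, the remainders are polynomials in these coefficients and grow at most geometrically in $k$, locally uniformly.

The difference between $K_b*r-r$ and $\Psi(x)r$ consists of the terms of (2.4) in which some free $x_j$ has a power greater than $m$. Its norm is $O(\sum_{j\text{ free}}x_j^{m+1})$, which by lemma 3 is at most $\beta/2$ for small $x$. Let $\Pi$ be the orthogonal projection of $E$ whose null space is $\{P\in E:Pr=0\}$. By the equivalence of norms,

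$$\beta\asymp\|\Psi(x)r\|\asymp|\Pi\Psi(x)| \tag{C.1}$$

for all small positive $x$.

Replacing every $X_j$ by $X_j/\tau$ and $x_j$ by $\tau x_j$ leaves (2.4) unchanged and multiplies the variance term by a constant. We make this change before defining $E$ and $\Pi$, with $\tau$ so large that the monic polynomials $P_j$ have all their coefficients in $[-1,1]$. These coefficients and the entries of $\Pi$ then form a point $p$ of a cube which depends only on $d$ and $K$. For every $p$ in this cube and $0<\varepsilon\le1$, put

$$G(p,\varepsilon,\nu)=\inf_{x\in(0,\varepsilon]^d}\{|\Pi\Psi(x)|^2+\nu(x_1\cdots x_d)^{-1/2}\}.$$

This function is positive and globally subanalytic, and it does not depend on $r$. By (C.1), $M_n\asymp G(p,\tau\delta^2,1/n)$ for small $\delta$. Result (ii) now shows that the exponent exists and lies in a fixed finite set of rational numbers. It is non-decreasing in $\delta$, and hence constant for small $\delta$. Finally, $p$ was constructed from the relations named in the theorem alone.

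## APPENDIX D

We prove theorem 4. Put $k_1=\mu_2/2$ and $k_2=(\mu_4-3\mu_2^2)/24$, so that $\log\phi(z)=k_1z+k_2z^2+\cdots$. On polynomials of degree at most 5, smoothing is the operator $\exp D$, where

$$D=\sum_j(k_1x_jX_j+k_2x_j^2X_j^2).$$

Since $\exp D-1=(1+D/2+\cdots)D$, we have $\beta\asymp\|Dr\|$ for small $x$.

Take any finite list of polynomials of the form $g_i(y)=\sum_{j=1}^l(\alpha_{ij}y_j+\gamma_{ij}y_j^2)$. With $h(t,u)=t^4-6t^2u^2+u^4$, define

$$r=\sum_j(t_j^3-3t_ju_j^2)+\sum_iz_i\sum_j\Bigl\{\frac{\alpha_{ij}}{2k_1}t_j^2+\frac{\gamma_{ij}}{48k_2}h(t_j,u_j)\Bigr\}.$$

Let $y_j$ and $y_j'$ be the squared bandwidths of $t_j$ and $u_j$. Then

$$D(t_j^3-3t_ju_j^2)=6k_1(y_j-y_j')t_j,\qquad Dt_j^2=2k_1y_j,$$

$$Dh(t_j,u_j)=12k_1(y_j-y_j')(t_j^2-u_j^2)+24k_2(y_j^2+y_j'^2). \tag{D.1}$$

In $Dr$ the coefficient of $t_j$ is $6k_1(y_j-y_j')$, that of $z_i$ is $g_i(y)+O(|y-y'|)$, and all others are $O(|y-y'|)$. Therefore, whatever the bandwidths of the $z_i$,

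$$\beta\asymp|y-y'|+\sum_i|g_i(y)|. \tag{D.2}$$

*Part (a).* We use repeated squaring, a standard source of high orders of contact (see for example Kollár (1999)). It is applied here to differences of squared bandwidths, so that the $y_j$ all keep the same order.

The binary expansion of $N$ gives a sequence $n_1=2,\dots,n_{k+1}=N$ with $n_{i+1}\in\{2n_i,n_i+1\}$ and $k\le2\log_2N-1$. Name $2k+1$ of the $l$ variables $s,y_1^\pm,\dots,y_k^\pm$. Put $v_1=s^2$ and

$$v_{i+1}=\begin{cases}\{(y_i^+)^2+(y_i^-)^2\}/2-s^2&\text{if }n_{i+1}=2n_i,\\[2pt] \{(y_i^+)^2-(y_i^-)^2\}/4&\text{if }n_{i+1}=n_i+1.\end{cases}$$

For the $g_i$ take the $2k$ polynomials $y_i^\pm-s\mp v_i$, the difference $y_j-s$ for each remaining variable, and finally $v_{k+1}$. There are $l$ of these, so $r$ has $3l$ variables. Their linear parts vanish when all the variables are equal, so $r$ is harmonic.

The first $l-1$ polynomials form a triangular system. Its solution is the curve $y_i^\pm=s\pm s^{n_i}$, $y_j=s$, on which $v_{k+1}=s^N$. By (D.2) and the triangular form, $y$ and $y'$ are within $C\beta$ of the point of this curve with the same $s$. Hence $s^N\le C\beta$, and all $y_j$ and $y_j'$ are at most $C\beta^{1/N}$. The product of the bandwidths is thus at most $C\beta^{l/N}$. This order is attained on the curve, with $y'=y$ and bandwidth $\delta$ for each $z_i$. Equation (2.3) gives $\rho(r)=2N/(2N+l)$.

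A fraction $p/q\in(0,1)$ is obtained with $N=jp$ and $l=2j(q-p)$ for large $j$. Constants have exponent 1, and every exponent lies in $[4/(4+d),1]$. Adding unused variables does not change the exponent, so the count follows by varying $N$ with $l=\lfloor d/3\rfloor$.

*Part (b).* Given $k$ Boolean variables and a list of triples of them, it is NP-complete to decide whether some assignment makes exactly one variable true in each triple (Schaefer, 1978). Take $l=2k+1$ variables $s,y_i^\pm$ and the polynomials

$$y_i^++y_i^--4s,\qquad (y_i^+)^2+(y_i^-)^2-10s^2,\qquad y_{i_1}^++y_{i_2}^++y_{i_3}^+-5s,$$

the last for each triple $(i_1,i_2,i_3)$. The first two vanish exactly when $\{y_i^+,y_i^-\}=\{s,3s\}$. Read $y_i^+=3s$ as 'true'.

If a valid assignment exists, then by (D.2) $\beta$ vanishes at arbitrarily small positive bandwidths, and $\rho(r)=1$. Otherwise the origin is the only common real zero. As the polynomials are homogeneous of degree 1 or 2, $\sum|g_i(y)|\ge c|y|^2$ for $|y|\le1$. The argument of part (a) with $N=2$ then gives $\rho(r)\le4/(4+l)$. Adding unused Boolean variables makes this less than $\varepsilon$. The polynomial $r$ has rational coefficients and is constructed in polynomial time.

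*The functions $r_\pm$.* By (D.1),

$$Dr_\pm=12k_1(x_1-x_2)(t_1^2-t_2^2)+24k_2(x_1^2+x_2^2)\pm2k_1x_3 .$$

For the Epanechnikov kernel $k_1>0>k_2$. Thus $Dr_+$ vanishes at arbitrarily small positive bandwidths. For $r_-$ we have $\beta\asymp|x_1-x_2|+x_1^2+x_3$, which gives $\theta=1$ in (2.3).
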